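# A short proof that proximal points locate active manifolds

Claude

*Autonomous unpublished manuscript*

**Key words:** Proximal mapping, partly smooth function, prox-regularity, active manifold, predictor-corrector methods.

**AMS Subject Classification:** *Primary*: 49J52; *Secondary*: 90C26, 90C31, 90C53

**Abstract**

Consider a prox-bounded function that is prox-regular and $C^k$-partly smooth ($k\ge 1$) at a nondegenerate critical point. Daniilidis, Hare and Malick proved that, near this point and for small prox-parameters, the proximal mapping is of class $C^{k-1}$ and takes its values in the active manifold. We give a short, self-contained proof of their theorem. One elementary inequality, applied three times, shows that proximal points stay near the critical point, lie on the manifold, and are unique. For $k\ge2$, the implicit function theorem then gives smoothness. We also deduce the local rate of the associated predictor-corrector method when $k\geq 2$ and the Riemannian Hessian is nonsingular. It is superlinear for $k=2$ and quadratic for $k\ge3$, and it need not be quadratic for $k=2$.

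## 1 Introduction

Many nonsmooth objective functions become smooth once they are restricted to a suitable manifold through a solution, the *active manifold*. Newton's method can be applied to this restriction, provided the iterates can be brought back to the manifold after each tangential step. Mifflin and Sagastizábal discovered that a proximal step can make this correction, first for convex functions [MS02] and then for certain nonconvex ones [MS04].

Daniilidis, Hare and Malick [DHM06, Theorem 28] established this principle for prox-bounded, prox-regular, partly smooth functions. Near a nondegenerate critical point and for small prox-parameters, the proximal mapping has its values in the active manifold, and it is $C^{k-1}$ when the partial smoothness is of class $C^k$. This is the central theorem of their paper, and their analysis of the correction step rests on it. Their proof combines the calculus of partly smooth functions [Lew03], a sensitivity theorem of Hare and Lewis [HL04, Theorem 3.2], and the theorem of Poliquin and Rockafellar that describes the proximal mapping as a Lipschitz resolvent [PR96, Theorem 4.4].

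Other approaches have appeared since. For $C^2$ data, partial smoothness has been related to identifiability and to the geometry of the subdifferential graph [DL12], [LL18]. Smoothness of the proximal mapping has been obtained from perturbation theory in the weakly convex case [DD19], from the inverse function theorem applied to a multiplier system [HTPW22], and from second-order variational analysis [HS24]. Recently Wu, Lee and Xie [WLX26, Lemma 3.5] gave a brief proof of identifiability for $C^1$ data. The shortest earlier route to the full theorem that we know combines their lemma with the Poliquin–Rockafellar theorem and the multiplier argument.

The purpose of this note is to show that a single inequality does all the nonsmooth work. It compares a proximal point with any point at which the function has a quadratic minorant, and its proof takes two lines. Beyond this inequality we need only compactness and the inverse and implicit function theorems. We use no resolvent, identifiability or sensitivity theorem, no multipliers, and no subgradient at any point off the manifold.

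Two of the devices involved are known. The inequality is a one-sided form of the classical computation behind the Lipschitz continuity of proximal mappings [Mor65], [PR96]. The choice of comparison points and subgradients in Step 2 of our proof is the one made in [WLX26, Lemma 3.5], which is the closest earlier argument; related growth estimates appear in [WLX26, Theorem 3.6] and [Liu26]. Our contribution is the reduction of the whole theorem to the one inequality.

Section 2 recalls the hypotheses and proves the inequality. The theorem is proved in Subsection 3.1, and Subsection 3.2 compares the proof with the earlier route. Subsection 3.3 turns to the predictor-corrector method at a point with nonsingular Riemannian Hessian. There we prove quadratic convergence for $C^3$ data, and show by an example that the $C^2$ assumption of [DHM06, Theorem 31] guarantees superlinear but not quadratic convergence.

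### 1.1 Notation and preliminaries

We work with a function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ and a point $\bar x$ at which it is finite. After a translation we may assume, and do so in all proofs, that
$$\bar x=0\qquad\text{and}\qquad f(\bar x)=0 .$$

**(a) Manifolds.** Let $\mathcal M\subset\mathbb{R}^n$ be a $C^k$ manifold around $0$, with $1\le k\le\infty$. Write $\mathrm T_{\mathcal M}(y)$ for its tangent space at $y$, and set $T=\mathrm T_{\mathcal M}(0)$ and $N=T^\perp$. The orthogonal projection onto a subspace $S$ is denoted by $\mathrm P_S$.

The derivative at $0$ of $\mathrm P_T:\mathcal M\to T$ is the identity. By the inverse function theorem, this map has a local $C^k$ inverse $\varphi$, known as the *tangential parameterization* (see [MM05]). Thus $\varphi$ maps a neighborhood of $0$ in $T$ onto a neighborhood of $0$ in $\mathcal M$, with $\varphi(0)=0$ and $\mathrm P_T\varphi(u)=u$. In particular, for small $u\in T$ and small $z\in\mathbb{R}^n$,
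$$\|\varphi(u)\|\ge\|u\|\qquad\text{and}\qquad z-\varphi(\mathrm P_Tz)\in N. \tag{1}$$
The Riemannian gradient and Hessian of $f|_{\mathcal M}$ are denoted by $\nabla_{\mathcal M}f$ and $\nabla^2_{\mathcal M}f$.

**(b) Subgradients and proximal points.** Our terminology is that of [RW98]. A vector $w$ is a *regular subgradient* of $f$ at a point $y$ with $f(y)$ finite if
$$f(z)\ge f(y)+\langle w,z-y\rangle+o(\|z-y\|).$$
Every such vector belongs to the limiting subdifferential $\partial f(y)$. We call $\bar x$ a *nondegenerate critical point* if $0$ lies in the relative interior $\operatorname{ri}\partial f(\bar x)$.

As in [DHM06], *prox-bounded* functions are lower semicontinuous by definition. The other requirement is a quadratic lower bound, which can be written $f\ge -a(1+\|\cdot\|^2)$ for some $a>0$. For $\lambda>0$, the set of *proximal points* of $x$ is
$$P_\lambda(x)=\operatorname*{argmin}_{z\in\mathbb{R}^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.$$

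## 2 Partial smoothness and prox-regularity

### 2.1 Definitions and first consequences

The two notions below are due to Lewis [Lew03] and to Poliquin and Rockafellar [PR96], respectively.

**Definition 1 (Partial smoothness).** *Let $\mathcal M$ be a $C^k$ manifold around $\bar x$. The function $f$ is* $C^k$-partly smooth *at $\bar x$ relative to $\mathcal M$ when:*

(i) *$f|_{\mathcal M}$ is $C^k$ near $\bar x$;*

(ii) *at each point of $\mathcal M$ near $\bar x$, $f$ is Clarke regular and has a subgradient;*

(iii) *the subspace parallel to the affine hull of $\partial f(\bar x)$ is the normal space $N$;*

(iv) *$\partial f|_{\mathcal M}$ is continuous, as a set-valued map, near $\bar x$.*

**Definition 2 (Prox-regularity).** *A lower semicontinuous function $f$ is* prox-regular *at $\bar x$ for $0\in\partial f(\bar x)$ when there are $r,\varepsilon>0$ such that*
$$f(z)\ \ge\ f(y)+\langle w,z-y\rangle-\frac r2\|z-y\|^2 \tag{2}$$
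*whenever $w\in\partial f(y)$ and each of $\|z-\bar x\|$, $\|y-\bar x\|$, $\|w\|$, $|f(y)-f(\bar x)|$ is less than $\varepsilon$.*

We begin by recording the parts of these definitions that will be used.

**Lemma 3 (Working hypotheses).** *Let $f$ be prox-bounded and $C^1$-partly smooth at $\bar x=0$ relative to $\mathcal M$, with $f(0)=0$ and $0\in\operatorname{ri}\partial f(0)$. Suppose $f$ is prox-regular at $0$ for $0$. Then there are $r>0$ and $\varepsilon>\delta>0$ with the following properties.*

(a) *Inequality (2) holds for $y=w=0$ and all $z\in\mathbb{R}^n$.*

(b) *Inequality (2) holds whenever $y\in\mathcal M$, $w\in\partial f(y)$ and $\|y\|,\|z\|,\|w\|<\varepsilon$.*

(c) *If $y_i\to0$ in $\mathcal M$ and $e\in N$ is a unit vector, then there are $w_i\in\partial f(y_i)$, for large $i$, with $w_i\to\delta e$.*

**Proof.** Since $f|_{\mathcal M}$ is continuous at $0$, Definition 2 gives (b) after a decrease of $\varepsilon$. This also gives (a) for $\|z\|<\varepsilon$. For $\|z\|\ge\varepsilon$ we have $f(z)\ge-a(\varepsilon^{-2}+1)\|z\|^2$, so (a) holds after an increase of $r$. By (iii) and nondegeneracy, $\partial f(0)$ contains a closed ball of $N$ centered at $0$, of some radius $\delta\in(0,\varepsilon)$. Hence (c) follows from (iv). ∎

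### 2.2 An inequality for proximal points

The next lemma holds for an arbitrary function $f$.

**Lemma 4 (Comparison inequality).** *Let $z\in P_\lambda(x)$, and let $y,w\in\mathbb{R}^n$ be such that $f(y)$ is finite and (2) holds. Then, with $c=(1-\lambda r)/2$,*
$$c\,\|z-y\|^2\ \le\ \langle x-y-\lambda w,\ z-y\rangle. \tag{3}$$

**Proof.** Use first the minimality of $z$ and then (2):
$$\begin{aligned}
\tfrac12\|z-y\|^2-\langle x-y,z-y\rangle&=\tfrac12\|z-x\|^2-\tfrac12\|y-x\|^2\\
&\le\lambda\big(f(y)-f(z)\big)\ \le\ -\lambda\langle w,z-y\rangle+\tfrac{\lambda r}2\|z-y\|^2 .
\end{aligned}$$
Rearranging gives (3). ∎

## 3 Proximal points and the active manifold

### 3.1 Identification and smoothness

The following is [DHM06, Theorem 28]. We require prox-regularity only for the subgradient $0$, and we include Lipschitz continuity in the conclusion.

**Theorem 5 (Daniilidis–Hare–Malick).** *Let $1\le k\le\infty$. Let $f$ be prox-bounded and $C^k$-partly smooth at $\bar x$ relative to $\mathcal M$, with $0\in\operatorname{ri}\partial f(\bar x)$. Suppose $f$ is prox-regular at $\bar x$ for $0$. Then for every sufficiently small $\lambda>0$ there is a neighborhood of $\bar x$ on which $P_\lambda$ is single-valued, Lipschitz and of class $C^{k-1}$, takes its values in $\mathcal M$, and satisfies*
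$$P_\lambda(x)=\operatorname*{argmin}_{y\in\mathcal M}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}. \tag{4}$$

**Proof.** Take $r,\varepsilon,\delta$ from Lemma 3 and fix $\lambda\in(0,1/r)$, so that $c>0$. Each of the first three steps applies (3) with a different pair $(y,w)$.

*Step 1: proximal points exist and are near $0$.* By (a), the lower semicontinuous function $f+\frac1{2\lambda}\|\cdot-x\|^2$ is coercive, so $P_\lambda(x)\neq\emptyset$. Also by (a), we may take $y=w=0$ in (3), which yields
$$c\|z\|\le\|x\|\qquad\text{for all } z\in P_\lambda(x). \tag{5}$$

*Step 2: for $x$ near $0$, they lie on $\mathcal M$.* Otherwise there are $x_i\to0$ and $z_i\in P_\lambda(x_i)\setminus\mathcal M$. By (5), $z_i\to0$, so the points $y_i=\varphi(\mathrm P_Tz_i)\in\mathcal M$ are defined for large $i$ and tend to $0$. By (1), the unit vectors $e_i=(z_i-y_i)/\|z_i-y_i\|$ lie in $N$. Passing to a subsequence, assume $e_i\to e\in N$, and use (c) to choose $w_i\in\partial f(y_i)$ with $w_i\to\delta e$. For large $i$, (b) allows us to apply (3), and division by $\|z_i-y_i\|$ gives
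$$0\ \le\ \langle x_i-y_i-\lambda w_i,\ e_i\rangle .$$
The right-hand side tends to $-\lambda\delta<0$, a contradiction. Since the global minimizers exist and lie on $\mathcal M$, formula (4) follows.

*Step 3: they are unique and Lipschitz in $x$.* Let $x,x'$ be near $0$, and take $z\in P_\lambda(x)$ and $y\in P_\lambda(x')$. By Step 2, $y\in\mathcal M$. With $w=(x'-y)/\lambda$, the minimality of $y$ reads
$$f\ \ge\ f(y)+\langle w,\cdot-y\rangle-\tfrac1{2\lambda}\|\cdot-y\|^2,$$
so $w\in\partial f(y)$. By (5), the norms of $y$, $z$ and $w$ are less than $\varepsilon$ when $x,x'$ are small enough. So (b) allows us to apply (3), which becomes $c\|z-y\|^2\le\langle x-x',z-y\rangle$. Therefore
$$c\|z-y\|\le\|x-x'\| .$$
Thus $P_\lambda$ is single-valued and Lipschitz near $0$. This completes the proof for $k=1$.

*Step 4: smoothness for $k\ge2$.* Consider, near the origin of $T\times\mathbb{R}^n$, the $C^k$ function
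$$\psi(u,x)=\lambda f(\varphi(u))+\tfrac12\|\varphi(u)-x\|^2 .$$
We have $\psi(0,0)=0$, while (a) and (1) give $\psi(u,0)\ge c\|\varphi(u)\|^2\ge c\|u\|^2$. Hence $\nabla_u\psi(0,0)=0$ and $\nabla^2_{uu}\psi(0,0)$ is positive definite. By the implicit function theorem, the solutions of $\nabla_u\psi(u,x)=0$ near the origin form the graph of a $C^{k-1}$ map $x\mapsto u(x)$.

By Steps 1 and 2, for small $x$ we have $P_\lambda(x)=\varphi(u)$, where $u=\mathrm P_TP_\lambda(x)$ tends to $0$ with $x$. This $u$ minimizes $\psi(\cdot,x)$, so it equals $u(x)$. Hence $P_\lambda(x)=\varphi(u(x))$ is of class $C^{k-1}$. ∎

Step 4 also yields the characterization of proximal points in [DHM06, Theorem 29].

**Corollary 6 (First-order characterization).** *In Theorem 5, let $k\ge2$ and fix a sufficiently small $\lambda>0$. For $x\in\mathbb{R}^n$ and $y\in\mathcal M$, both close enough to $\bar x$,*
$$y=P_\lambda(x)\iff\lambda\nabla_{\mathcal M}f(y)=\mathrm P_{\mathrm T_{\mathcal M}(y)}(x-y).$$

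**Proof.** Write $y=\varphi(u)$. By Step 4, $y=P_\lambda(x)$ exactly when
$$0=\nabla_u\psi(u,x)=\mathrm D\varphi(u)^*\big(\lambda\nabla_{\mathcal M}f(y)+y-x\big).$$
The kernel of $\mathrm D\varphi(u)^*$ is $\mathrm T_{\mathcal M}(y)^\perp$, which gives the claim. ∎

### 3.2 Comparison with earlier proofs

**Remark 7 (What has been removed).** The earlier route described in the introduction has three stages.

(i) *The resolvent theorem.* One first shows that the proximal mapping of a general prox-bounded, prox-regular function is locally single-valued and Lipschitz ([PR96, Theorem 4.4], [RW98, Proposition 13.37]). We reverse the order and prove uniqueness after identification. At that stage the condition on function values in Definition 2 is automatic, and uniqueness is one substitution in (3).

(ii) *Identifiability.* One next shows that $\mathcal M$ is *identifiable*: if $z_i\to\bar x$, $f(z_i)\to f(\bar x)$ and $\operatorname{dist}(0,\partial f(z_i))\to0$, then $z_i\in\mathcal M$ for large $i$. These three conditions must then be checked for proximal points. Step 2 needs only the first, because minimality takes the place of prox-regularity at $z_i$.

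(iii) *The multiplier system.* Finally, one introduces local equations for $\mathcal M$ and a smooth extension of $f|_{\mathcal M}$, and checks that the Jacobian of the resulting optimality system is invertible. Step 4 is unconstrained, and invertibility is read off from (a) without computing a second derivative.

Apart from lower semicontinuity of $f$ and smoothness of $\mathcal M$ and $f|_{\mathcal M}$, Steps 1–4 use only properties (a)–(c). The next example shows that these properties imply neither identifiability nor the resolvent formula. So those results are not being proved implicitly along the way.

**Example 8 (A manifold that is not identifiable).** On $\mathbb{R}$, let $f(t)=|t|\,(2+\sin(1/t))$ with $f(0)=0$, and let $\mathcal M=\{0\}$. Since $f(t)\ge|t|$, properties (a)–(c) hold with $\varepsilon=1$, $\delta=1/2$ and any $r>0$. Our proof applies and gives $P_\lambda=0$ near $0$.

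On the other hand, $f'(1/(j\pi))=2-(-1)^jj\pi$ alternates in sign for $j\geq1$. So $f$ has critical points $t_j\downarrow0$, with $f(t_j)\to0$, and $\mathcal M$ is not identifiable. Moreover, $z=t_j$ solves the resolvent inclusion $t_j\in z+\lambda\partial f(z)$, although $P_\lambda(t_j)=0$ for large $j$. ∎

### 3.3 Application to the predictor-corrector method

The conceptual $\mathcal{VU}$-proximal algorithm of [MS05], as formulated in [DHM06], sends $x\in\mathcal M$ to
$$x_+=P_\lambda(\widetilde x),\qquad\text{where}\quad\widetilde x=x-[\nabla^2_{\mathcal M}f(x)]^{-1}\nabla_{\mathcal M}f(x).$$
Its rate follows from Theorem 5, the bound (5), and the usual estimate for Newton's method.

**Corollary 9 (Rate of convergence).** *In Theorem 5, let $k\ge2$, fix a sufficiently small $\lambda>0$, and suppose $\nabla^2_{\mathcal M}f(\bar x)$ is nonsingular. Then for $x\in\mathcal M$ near $\bar x$, the point $x_+$ is well defined, lies on $\mathcal M$, and satisfies*
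$$\|x_+-\bar x\|=o(\|x-\bar x\|).$$
*If the Hessian of $f\circ\varphi$ is Lipschitz near $0$, in particular if $k\ge3$, then $\|x_+-\bar x\|=O(\|x-\bar x\|^2)$. Thus the method, started on $\mathcal M$ near $\bar x$, converges superlinearly in the first case and quadratically in the second.*

**Proof.** Put $g=f\circ\varphi$ and $x=\varphi(u)$, and use orthonormal coordinates on $T$. Step 4 gives $\nabla g(0)=0$. In the chart $\varphi$, the Riemannian Hessian is the bilinear form with entries
$$H_{ij}(u)=\partial_{ij}g(u)-\sum_l\Gamma^l_{ij}(u)\,\partial_lg(u).$$
The Christoffel symbols $\Gamma^l_{ij}$ are continuous because $\varphi$ is $C^2$. Hence $H(u)=\nabla^2g(u)+O(\|u\|)$, and $H(u)^{-1}$ exists and is bounded near $0$.

The predictor is $\widetilde x=\varphi(u)+\mathrm D\varphi(u)s$, where $s=-H(u)^{-1}\nabla g(u)=O(\|u\|)$. We have
$$H(u)(u+s)=\int_0^1\big(\nabla^2g(u)-\nabla^2g(tu)\big)u\,dt+O(\|u\|^2).$$
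So $u+s$ is $o(\|u\|)$, and is $O(\|u\|^2)$ when $\nabla^2g$ is Lipschitz. The same bounds hold for $\widetilde x=\varphi(u+s)+O(\|s\|^2)$. By Theorem 5, $x_+$ is a single point of $\mathcal M$. The estimates now follow from $c\|x_+\|\le\|\widetilde x\|$ and $\|u\|\le\|x\|$. ∎

In [DHM06, Theorem 31] the quadratic rate is stated under $C^2$-partial smoothness, but the proof given there differentiates the Hessian. Some additional regularity is indeed necessary.

**Example 10 (Necessity of more than $C^2$).** Let $f(t)=\frac12t^2+|t|^{5/2}$ and $\mathcal M=\mathbb{R}$. This function is convex and $C^2$, with $f'(0)=0$ and $f''(0)=1$, so it satisfies the hypotheses of the first part of Corollary 9 at $0$. For $x>0$,
$$\widetilde x=x-\frac{f'(x)}{f''(x)}=\frac{5x^{3/2}}{4+15x^{1/2}} .$$
The map $P_\lambda$ is the inverse of $t\mapsto t+\lambda f'(t)$, so $P_\lambda(t)\sim t/(1+\lambda)$ as $t\to0$. Consequently $x_+>0$ and
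$$x_+\sim\frac{5}{4(1+\lambda)}\,x^{3/2}\qquad\text{as } x\downarrow0 .$$
The order of convergence is exactly $3/2$. ∎
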